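\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\title{A short proof of Veysseire's Wasserstein contraction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Veysseire's theorem: for a left-continuous strong Markov process on a Polish space, a lower bound on the coarse Ricci curvature implies an exponential bound on the Wasserstein distance between transition probabilities.
A single chain of optimal couplings at rational times replaces the original argument by Zorn's lemma.
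We use only a weak form of the strong Markov property, and we show that this form is necessary.
\end{abstract}

\section*{Introduction}

In \cite{vey}, Veysseire introduces a continuous-time version $\bar\kappa$ of Ollivier's coarse Ricci curvature \cite{olli}.
His main theorem says that, for a left-continuous Markov process on a Polish space, the infinitesimal bound $\bar\kappa\geq K$ implies
\begin{equation}\label{contr}
W_1(P_x^t,P_y^t)\leq\nep^{-Kt}d(x,y)\qquad\textrm{for all $x$, $y$ and all $t\geq0$}.
\end{equation}
The purpose of this note is to give a simpler proof of this result (Theorem \ref{main}).

The word ``Markov'' needs a comment.
The proof in \cite{vey} restarts the process at stopping times, so the strong Markov property is implicit there.
With the simple Markov property alone the statement is false (Example \ref{trap}).
We work under a condition (M), weaker than the strong Markov property (Definition \ref{mod}).
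No generality is lost, since every left-continuous Markov process for which (\ref{contr}) holds satisfies (M) (Proposition \ref{nec}).
As in \cite{vey}, $K$ may have any sign, and we assume no Feller property, local compactness or moment bound.

In discrete time, contraction is proved by iterating optimal couplings \cite{olli}.
In continuous time, the duration of a good coupling depends on the pair of points, and the iteration might stall before time $t$.
Veysseire handles this with a class of space-time kernels defined through generalized stopping times.
He proves that the class is closed under finite and infinite products, orders the resulting measures, and applies Zorn's lemma.

We show that if the steps are well chosen, the iteration does not stall.
Enumerate the rational times, and always move to the first one in the list that can be reached by a good coupling.
Once the distance is truncated and a small error is allowed, being good is an open condition.
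If the times accumulated before $t$, a rational time which is good for the limiting state would be good at every late step.
The rule would then pick all late times from a finite list, which is absurd.

Three ingredients come from \cite{vey}: couplings in space-time with a state-dependent duration, the exponential weight on the distance, and the use of auxiliary uniform variables to read each coordinate of the chain along a path of the process.
The use of martingale convergence to get continuity along paths is classical, see \cite{cw}.
What we add is the choice of the steps and the argument just described.
They make the class of kernels, its closure properties, the representation of generalized stopping times and Zorn's lemma unnecessary.

For processes on locally finite graphs, other proofs are due to M\"unch and Wojciechowski \cite{mw}, using a cutoff semigroup, and to Cheng, Li and Wu \cite{clw}, using a coupling generator.
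Both rely on the discrete structure.
On general Polish spaces we know of no earlier proof besides \cite{vey}.

For completeness, we also recall how the spectral gap bound of \cite{vey} follows.

\begin{thm}[Veysseire]\label{gap}
Consider a left-continuous Markov process on a Polish space $(E,d)$ which satisfies $\mathrm{(M)}$ and $\bar\kappa\geq K>0$.
Let $\pi$ be a reversible probability measure such that $\int d(x,x_0)^2\der\pi(x)<\infty$ for some $x_0$.
Then $\|P^tf\|_2\leq\nep^{-Kt}\|f\|_2$ for all $t\geq0$ and all $f\in L^2(\pi)$ of mean $0$.
\end{thm}

\section{Curvature and the Markov property: definitions and examples}

Let $(E,d)$ be a complete separable metric space.
For probability measures $\mu$ and $\nu$ on $E$, $W_1(\mu,\nu)\in[0,\infty]$ is the infimum of $\Mn[d(X,Y)]$ over the couplings $(X,Y)$ of $\mu$ and $\nu$.
By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{top}, it is also the supremum of $\int f\der(\mu-\nu)$ over the bounded $1$-Lipschitz functions $f$.

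Let $\Omega$ be the set of left-continuous paths from $\Rl_+$ to $E$, with coordinate process $(M_t)$ and natural filtration $(\F_t)$.
A \emph{left-continuous Markov process} consists of a semigroup $(P^t)$ of Borel probability kernels on $E$ and of probability measures $(\Pb_x)_{x\in E}$ on $\Omega$ such that, under $\Pb_x$, $M_0=x$ and the law of $M_{s+h}$ given $\F_s$ is $P^h_{M_s}$.
Here $P_x^h=P^h(x,\cdot)$.
Since the paths are left-continuous, $M_h(\omega)$ is jointly measurable in $(h,\omega)$, and $P_x^h$ is Borel in $(h,x)$ and weakly left-continuous in $h$.

\begin{defi}[Veysseire]
For $x\neq y$, set
$$\bar\kappa(x,y)=\limsup_{h\downarrow0}\frac1h\left(1-\frac{W_1(P_x^h,P_y^h)}{d(x,y)}\right).$$
We write $\bar\kappa\geq K$ if $\bar\kappa(x,y)\geq K$ for all $x\neq y$.
\end{defi}

The curvature $\kappa$ of \cite{vey} is the corresponding lower limit, so $\kappa\geq K$ implies $\bar\kappa\geq K$.

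The Markov property always holds at a stopping time with rational values, as one sees by summing over these values.
Our condition asks that it still hold at increasing limits of such times.

\begin{defi}\label{mod}
The process satisfies $\mathrm{(M)}$ if the following is true under every $\Pb_x$.
Whenever $T_0<T_1<\cdots$ are rational-valued stopping times, bounded by a constant, with limit $T$, the law of $(M_{T+h})_{h\geq0}$ given $\G=\bigvee_n\F_{T_n}$ is $\Pb_{M_T}$.
\end{defi}

This is a special case of the \emph{moderate Markov property}, that is, the Markov property at predictable times \cite{cg,cw}.

\begin{rmk}
The strong Markov property implies $\mathrm{(M)}$, because $\G\subset\F_T$ and $M_T=\lim M_{T_n}$ is $\G$-measurable.

Condition $\mathrm{(M)}$ also holds for the left-continuous modification $M_t=N_{t-}$, $M_0=N_0$, of a conservative Hunt process $N$, for instance a diffusion or a minimal jump process which does not explode.
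Indeed, quasi-left-continuity gives $M_{T+h}=\lim N_{T_n+h}=N_{T+h}$ almost surely for each $h\geq0$, and $N$ is strong Markov.
\end{rmk}

\begin{xpl}\label{trap}
Consider the following classical process on $\Rl$, which is continuous and Markov but not strong Markov.
From $x\neq0$ it is a Brownian motion $x+B_t$, and from $0$ it is constant.
If $x,y\neq0$, then $W_1(P_x^t,P_y^t)=|x-y|$.
If $y\neq0$, then
$$W_1(P_0^t,P_y^t)=\Mn|y+B_t|=|y|+2\,\Mn[(B_t-|y|)^+].$$
The last term is $o(t)$ as $t\to0$, so $\kappa=\bar\kappa=0$ for all pairs.
But it is positive for $t>0$, so (\ref{contr}) fails with $K=0$.
\end{xpl}

\section{$W_1$ contraction under a lower curvature bound}

\begin{thm}[Veysseire]\label{main}
Let $K\in\Rl$.
If a left-continuous Markov process on $E$ satisfies $\mathrm{(M)}$ and $\bar\kappa\geq K$, then
$$W_1(P_x^t,P_y^t)\leq\nep^{-Kt}d(x,y)\qquad\textrm{for all $x,y\in E$ and $t\geq0$}.$$
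\end{thm}

Before the proof, we check that the hypotheses cannot be weakened, and we derive Theorem \ref{gap}.
Neither point is used afterwards.

\begin{prop}\label{nec}
A left-continuous Markov process for which (\ref{contr}) holds satisfies $\bar\kappa\geq K$ and $\mathrm{(M)}$.
\end{prop}

\noindent\textbf{Proof of the Proposition:}
The curvature bound is immediate.
Let $\Phi(\omega)=\prod_{i=1}^kf_i(\omega(h_i))$, with $0\leq h_1<\dots<h_k$ and $f_i$ bounded and Lipschitz.
By (\ref{contr}), each $P^h$ preserves bounded Lipschitz functions, so $\varphi(x)=\Mn_x[\Phi]=P^{h_1}(f_1P^{h_2-h_1}(f_2\cdots))(x)$ is bounded and Lipschitz.
With $T_n$ as in Definition \ref{mod}, $A\in\F_{T_m}$ and $n\geq m$, we have
$$\Mn_x[\mathbf{1}_A\Phi(M_{T_n+\cdot})]=\Mn_x[\mathbf{1}_A\varphi(M_{T_n})].$$
By left continuity, letting $n\to\infty$ replaces $T_n$ with $T$.
A monotone class argument in $A$ and $\Phi$ gives (M). $\square$

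\medskip
\noindent\textbf{Proof of Theorem \ref{gap}:}
We follow \cite{vey}.
By density, we may take $f$ bounded and $L$-Lipschitz, with mean $0$ and $\|f\|_2=1$.
By Theorem \ref{main}, the centered function $P^{nt}f$ is $L\nep^{-Knt}$-Lipschitz.
Jensen's inequality for the spectral measure of the self-adjoint operator $P^t$ at $f$ gives the first inequality in
$$\|P^tf\|_2^{2n}\leq\|P^{nt}f\|_2^2\leq\|P^{nt}f-P^{nt}f(x_0)\|_2^2\leq L^2\nep^{-2Knt}\int d(x,x_0)^2\der\pi(x).$$
Take $2n$-th roots and let $n\to\infty$. $\square$

\medskip
Besides duality and martingale convergence, the proof of Theorem \ref{main} uses three textbook facts.
\begin{itemize}
\item[(a)] For a bounded metric inducing the topology of $E$, the associated Wasserstein distance metrizes weak convergence, and an optimal coupling can be chosen as a Borel function of its two marginals \cite[Corollaries 6.13 and 5.22]{vill}.
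\item[(b)] If $\xi$ and $\eta$ are random variables in Polish spaces, there is a Borel map $F$ such that $(\xi',F(\xi',U))$ has the law of $(\xi,\eta)$ whenever $\xi'$ has the law of $\xi$ and $U$ is uniform on $[0,1]$ and independent of $\xi'$ \cite[Theorem 6.10]{kall}.
\item[(c)] Weak convergence to a probability measure on $E$ can be tested on a fixed countable family of bounded continuous functions \cite[Section II.6]{part}.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{main}:}
Fix $x_0,y_0\in E$ and $t,\varepsilon,R>0$.
For $s\in[0,t]$, consider the bounded metric
$$d_s=\min(\nep^{Ks}d,R),$$
and let $D_s$ be its Wasserstein distance.
We have $|d_r-d_s|\leq R|K||r-s|$, hence the same bound for $|D_r-D_s|$.

Let $z=(s,x,y)\in[0,t)\times E^2$.
Call a time $r\in(s,t)$ \emph{good for $z$} if
\begin{equation}\label{good}
D_r(P_x^{r-s},P_y^{r-s})<d_s(x,y)+\varepsilon(r-s).
\end{equation}
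Every $z$ has a good time.
If $x=y$ or $d_s(x,y)=R$, any $r\in(s,t)$ is good.
Otherwise $d_s(x,y)=\nep^{Ks}d(x,y)$, and $\bar\kappa(x,y)\geq K$ provides a sequence $h\downarrow0$ along which
$$D_{s+h}(P_x^h,P_y^h)\leq\nep^{K(s+h)}(1-Kh+o(h))\,d(x,y)=d_s(x,y)+o(h).$$
Both sides of (\ref{good}) are left-continuous in $r$, so there is even a rational good time.

Fix an enumeration of the rationals of $(0,t)$, and let $\rho(z)$ be \emph{the first one in this enumeration which is good for $z$}.
The map $\rho$ is Borel, since for each $r$ the condition (\ref{good}) is Borel in $z$.

Define a Markov chain $Z_n=(S_n,X_n,Y_n)$ starting from $Z_0=(0,x_0,y_0)$ as follows.
Given $Z_n$, set $S_{n+1}=\rho(Z_n)$, and draw $(X_{n+1},Y_{n+1})$ from a coupling of $P_{X_n}^{S_{n+1}-S_n}$ and $P_{Y_n}^{S_{n+1}-S_n}$ which is optimal for $d_{S_{n+1}}$.
This is a Borel kernel, by (a) applied to each of the countably many values of $\rho$.
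By (\ref{good}),
$$\Mn[d_{S_{n+1}}(X_{n+1},Y_{n+1})\,|\,Z_n]\leq d_{S_n}(X_n,Y_n)+\varepsilon(S_{n+1}-S_n),$$
and therefore, for all $n$,
\begin{equation}\label{cost}
\Mn[d_{S_n}(X_n,Y_n)]\leq d(x_0,y_0)+\varepsilon t.
\end{equation}
The times $S_n$ increase strictly to a limit $S\leq t$.
To show that $S=t$, we need to pass to the limit in (\ref{good}).

\begin{lem}\label{lim}
Almost surely, $X_n$ converges to a point $X$, and
$$P_{X_n}^{r-S_n}\longrightarrow P_X^{r-S}\quad\textrm{weakly, for every rational $r>S$}.$$
If $S=t$ almost surely, then $X$ has law $P_{x_0}^t$.
The same holds for $Y_n$, with a limit $Y$ and with $y_0$ in place of $x_0$.
\end{lem}

\noindent\textbf{Proof of the Lemma:}
By symmetry it is enough to treat $X_n$.
The statement depends only on the law of the chain, so we may realize the chain along one path of the process.
Let $F_n$ be given by (b) for $\xi=(Z_0,\dots,Z_n,X_{n+1})$ and $\eta=Y_{n+1}$.
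Take $M$ of law $\Pb_{x_0}$ and, independently, a sequence $U=(U_n)_{n\geq0}$ of independent uniform variables.
Starting from the same $Z_0$, redefine
$$S_{n+1}=\rho(Z_n),\qquad X_{n+1}=M_{S_{n+1}},\qquad Y_{n+1}=F_n(Z_0,\dots,Z_n,X_{n+1},U_n).$$
For each fixed value of $U$, we see by induction that $S_n$ is a rational-valued stopping time and that $Z_0,\dots,Z_n$ and $S_{n+1}$ are $\F_{S_n}$-measurable.
The simple Markov property then shows that the law of $X_{n+1}$ given $Z_0,\dots,Z_n$ is $P_{X_n}^{S_{n+1}-S_n}$.
Moreover $U_n$ is independent of $(Z_0,\dots,Z_n,X_{n+1})$.
By induction, the new sequence $(Z_n)$ has the same law as the old one.

Now fix the value of $U$, and put $\G=\bigvee_n\F_{S_n}$.
By left continuity, $X_n$ converges to $X=M_S$.
Let $f$ be bounded and continuous, and let $r>0$ be rational.
Almost surely on $\{S<r\}$,
$$P^{r-S_n}f(X_n)=\Mn_{x_0}[f(M_r)\,|\,\F_{S_n}]\longrightarrow\Mn_{x_0}[f(M_r)\,|\,\G]=P^{r-S}f(X).$$
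The first equality is the simple Markov property, and the limit is martingale convergence.
The last equality follows from (M), since $r-S$ is $\G$-measurable.
By (c), only countably many pairs $(f,r)$ are needed.
Integrating over $U$ gives the first assertion.
Finally, if $S=t$ almost surely, then $X=M_t$ has law $P_{x_0}^t$. $\square$

\medskip
\noindent\textbf{End of the proof of Theorem \ref{main}:}
Consider an outcome for which the convergences of Lemma \ref{lim} hold for both coordinates, and suppose that $S<t$.
Let $r=\rho(S,X,Y)$.
By the Lemma and (a), the two sides of (\ref{good}) at $z=Z_n$ converge to the two sides of (\ref{good}) at $z=(S,X,Y)$.
The inequality is strict, so $r$ is good for $Z_n$ for all large $n$.
For these $n$, the time $S_{n+1}=\rho(Z_n)$ is one of the finitely many rationals listed no later than $r$.
This is impossible, because $(S_n)$ is strictly increasing.

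Hence $S=t$ almost surely, and $(X,Y)$ is a coupling of $P_{x_0}^t$ and $P_{y_0}^t$.
Bounded convergence in (\ref{cost}) gives
$$\Mn[d_t(X,Y)]\leq d(x_0,y_0)+\varepsilon t.$$
Given a bounded $1$-Lipschitz function $f$, apply this with $R>2\nep^{Kt}\|f\|_\infty$.
Then $\nep^{Kt}(f(X)-f(Y))\leq d_t(X,Y)$, so
$$\nep^{Kt}\left(P^tf(x_0)-P^tf(y_0)\right)\leq d(x_0,y_0)+\varepsilon t.$$
It remains to let $\varepsilon\to0$ and to take the supremum over $f$. $\square$

\end{document}
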